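\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPTB}{\mathrm{OPT}_{\mathrm{BIC}}}
\newcommand{\OPTD}{\mathrm{OPT}_{\mathrm{DSIC}}}
\newcommand{\LP}{\mathrm{LP}}

\title{The Cost of Dominant Strategies under Ex-Post Budgets\\ and Ex-Post Individual Rationality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller has $m$ indivisible items and faces independent additive bidders with hard budgets. Each bidder has finitely many types, and her values and budget may be arbitrarily correlated. Daskalakis, Devanur and Weinberg showed how to approximate the best Bayesian incentive compatible mechanism that is ex-post individually rational, respects budgets ex-post, and never pays the bidders. We determine how much revenue is lost when truthfulness must also be a dominant strategy (in expectation over the mechanism's coins).

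The worst-case ratio between the two optimal revenues is $(1+o(1))\ln m/\ln\ln m$. If no single item is worth more than $\kappa\ge1$ times a bidder's budget, and budgets cannot be overstated, the worst-case ratio is $\Theta(\min\{\kappa,\ \log m/\log\log m\})$. The lower bounds hold already for i.i.d.\ bidders with one common, publicly known budget. The upper bounds allow private budgets and are attained by exactly truthful polynomial-time mechanisms.
\end{abstract}

\section{Introduction}

An auctioneer can make three promises to a bidder with a budget: she will not pay more than she has, she will not pay more than her items are worth to her, and she will not wish she had bid differently once she sees the other bids. In the classical theory these promises are cheap. Without budgets, any individually rational (IR) mechanism can be made IR ex-post by charging in proportion to realized value~\cite{DW}. Without budgets and with one item, dominant strategy incentive compatibility (DSIC) costs nothing relative to Bayesian incentive compatibility (BIC)~\cite{MV,GGKMS}. With many items and independent additive values it costs a constant factor~\cite{Yao15}.

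Daskalakis, Devanur and Weinberg~\cite{DDW} showed how to keep the first two promises together. For additive bidders whose values and private budgets may be correlated, they compute a $3$-approximation to the optimal BIC mechanism that is ex-post IR and respects budgets ex-post, up to an arbitrarily small additive error in revenue and incentives. Incentive compatibility is the one requirement in their model that holds only on average over the other bidders. Can it be strengthened as well, at a constant loss?

We show that it cannot, and we find the exact asymptotic loss. \emph{Among mechanisms for $m$ items that are ex-post IR, ex-post budget respecting and make no positive transfers, the worst-case ratio of optimal BIC revenue to optimal DSIC revenue is
\begin{itemize}
\item $(1+o(1))\ln m/\ln\ln m$ in general, and
\item $\Theta(\min\{\kappa,\ \log m/\log\log m\})$ when each bidder's value for each single item is at most $\kappa\geq 1$ times her budget.
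\end{itemize}}
\noindent As in~\cite{DDW}, bidders are independent, additive and risk neutral, and they report types from an explicitly given finite support. We assume that they cannot overstate their budgets, although only the $O(\kappa)$ upper bound needs this. The lower bounds use i.i.d.\ bidders with a common public budget and apply regardless of running time. The upper bounds come from polynomial-time mechanisms with no additive error. In particular, no DSIC mechanism can match the constant-factor guarantee of~\cite{DDW}, and the obstacle is the presence of items that are worth much more than a bidder can pay.

\subsection{Overview of Techniques}

Under ex-post IR the seller collects money only when she hands over something of value, and she collects at most the budget. A small chance of winning a very valuable item therefore cannot be sold on its own for what it is worth. It can be sold together with a more modest item, which the bidder wins often and is charged for. The modest item serves as collateral.

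Our lower bound starts from an instance in which almost all revenue is collected in this way. We then add \emph{rival} types, who want the same lotteries but can be charged for them only if they win one particular \emph{key} item. If a rival is denied her key, incentive compatibility forces the seller to give her the lottery almost for free. The remaining bidders could then claim it too, and the supply does not suffice. So a DSIC mechanism that earns much from a bidder must, given the other reports, stand ready to give her \emph{every} key. A BIC mechanism needs only that each key be available on average. In a typical profile some key is wanted by about $\ln m/\ln\ln m$ bidders. A second-moment argument shows that the other reports do not reveal whether a given bidder is one of them, so the seller must scale down her promises to almost everyone.

The matching upper bound scales down an ex-ante relaxation and serves a bidder only if the other reports overload no item. A nearly lossless rounding lemma then meets the ex-post constraints.

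The $O(\kappa)$ bound cannot afford this scaling. There we follow the idea behind Yao's Best-Guess reduction~\cite{Yao15} and give each bidder item prices, computed from the other reports, at which at most one bidder buys each item. The highest competing value is a poor price when there are budgets, since a bidder with large values and little money would block every item. We instead read the prices off a sequential market with rising prices, in which raising a price costs money. Running this market with one and with two copies of its stock yields prices that ignore the bidder's own report and still exclude everyone else.

\subsection{Related Work}

The closest work is~\cite{DDW}, which builds on the reduction of~\cite{CDW13} and supplies our model and benchmark. Under interim IR, Bhattacharya et al.~\cite{BGGM} give a BIC all-pay $4$-approximation for correlated values, and Cai et al.~\cite{CDW12} compute optimal BIC mechanisms. Our linear program is essentially that of~\cite{BGGM}, with one additional constraint. Dominant-strategy approximations with budgets are known for single-parameter bidders and for independent item values, under various further assumptions~\cite{BGGM,CMM,Alaei,CGMW}.

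Without budgets, BIC and DSIC revenue are within a constant factor for additive bidders with independent values~\cite{Yao15,CDW16}, but need not be equal~\cite{Yao17}. Yin~\cite{Yin} recently proved and quantified a strict gap for uniform values. With one item and a public budget, Feng and Hartline~\cite{FH} exhibit a small constant gap for welfare. We know of no earlier unbounded separation for additive bidders, and of no earlier analysis of the gap in the model of~\cite{DDW}. We allow DSIC mechanisms to offer lotteries. This is necessary, since deterministic menus lose an unbounded factor even for one bidder with no budget~\cite{BCKW,HN}.

Several of our tools are borrowed. The rounding lemma adapts contention resolution for a knapsack~\cite{BKNS,CVZ}. Granting every request with exactly the same probability is from~\cite{BGGM,Alaei}. Geometrically rising prices appear in~\cite{BGN}, and discounting a menu to protect its revenue appears in~\cite{BBHM,Yao15}. Rewarding a bidder in kind for paying her full value resembles examples in dynamic mechanism design~\cite{PPPR}. The link between bid-independent offers and hat-guessing games is due to~\cite{AFGHIS}.

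\subsection{Conclusions and Future Work}

Once budgets and individual rationality are both enforced ex-post, Bayesian and dominant-strategy auctions for additive bidders are no longer within a constant factor of each other. Our bounds are tight in $m$ and, up to constants, in $\kappa$. Two questions remain open. The first is the gap as a function of the number $n$ of bidders alone, for which our instances give a lower bound of $(1-o(1))\ln n/\ln\ln n$. The second is whether the DSIC optimum itself can be approximated within a constant factor in polynomial time.

\section{Preliminaries}

We first define the model. We then give a linear programming relaxation (Section~\ref{sec:lp}) and a rounding lemma (Section~\ref{sec:round}), which both of our mechanisms use.

\paragraph{Bidders.} There are $n$ bidders and $m$ indivisible items. Bidder $i$ draws her type $t_i$ independently from a finite set $T_i$, and we regard these sets as disjoint. A type $t$ has probability $f_t>0$, a vector $v_t\in\mathbb{R}^m_{+}$ of additive values, and a budget $b_t>0$. Her utility is her value minus her payment. We write $\bar v_{tj}=\min\{v_{tj},b_t\}$. The \emph{value-to-budget ratio} of an instance is the least $\kappa\ge 1$ such that $v_{tj}\le\kappa b_t$ for all $t$ and $j$. A bidder of type $t\in T_i$ may report any $t'\in T_i$ with $b_{t'}\le b_t$. We call such reports \emph{admissible}. This is the usual one of the two conventions discussed in~\cite[Section 2.1]{DDW}.

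\paragraph{Mechanisms.} A mechanism maps each profile of reports to a lottery over allocations and payments. Let $z_i(t_i,t_{-i})$ be bidder $i$'s vector of winning probabilities and $q_i(t_i,t_{-i})$ her expected payment. For computational statements, the input lists all types and probabilities as rational numbers, and the mechanism may toss coins with rational biases.

\begin{definition}[Incentive Compatibility]
A mechanism is DSIC if, for all $i$, $t_{-i}$, $t\in T_i$ and admissible $t'$,
\[
v_t\cdot z_i(t,t_{-i})-q_i(t,t_{-i})\ \ge\ v_t\cdot z_i(t',t_{-i})-q_i(t',t_{-i}).
\]
It is BIC if these inequalities hold in expectation over $t_{-i}$.
\end{definition}

\begin{definition}[Ex-Post Mechanism]
A mechanism is \emph{ex-post} if, at every profile and for every outcome of its coins, a bidder who reports $t$ and receives the set $S$ pays an amount between $0$ and $\min\{b_t,\sum_{j\in S}v_{tj}\}$. That is, it is ex-post IR, respects budgets ex-post, and makes no positive transfers.
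\end{definition}

Let $\OPTB$ and $\OPTD$ be the optimal expected revenues of ex-post BIC and ex-post DSIC mechanisms. Let $\Gamma(m,\kappa)$ be the supremum of $\OPTB/\OPTD$ over instances with $\OPTB>0$, at most $m$ items, and value-to-budget ratio at most $\kappa$. Let $\Gamma(m)=\sup_\kappa\Gamma(m,\kappa)$.

\subsection{The Ex-Ante Relaxation}\label{sec:lp}

Since $\min\{b_t,\sum_{j\in S}v_{tj}\}\le\sum_{j\in S}\bar v_{tj}$, every ex-post mechanism satisfies
\begin{equation}\label{eq:collateral}
q_i(t,t_{-i})\ \le\ \min\{b_t,\ \bar v_t\cdot z_i(t,t_{-i})\}.
\end{equation}
The interim form of any ex-post BIC mechanism is therefore feasible for the following program. Sums over $t$ range over the types of all bidders.

\medskip
\noindent\textbf{Variables:}
\begin{itemize}
\item An allocation vector $x_t\in[0,1]^m$ and a payment $p_t\ge0$, for every type $t$.
\end{itemize}
\textbf{Constraints:}
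\begin{enumerate}
\item $v_t\cdot x_t-p_t\ge v_t\cdot x_{t'}-p_{t'}$, for every $t$ and admissible $t'$ (incentives).
\item $p_t\le b_t$ and $p_t\le \bar v_t\cdot x_t$, for every $t$ (ability to collect).
\item $\sum_t f_tx_{tj}\le1$, for every item $j$ (expected supply).
\end{enumerate}
\textbf{Maximizing:}
\begin{itemize}
\item $\sum_t f_tp_t$.
\end{itemize}
We denote its value by $\LP$, so that $\LP\ge\OPTB$.

\subsection{From Fractional Outcomes to Ex-Post Lotteries}\label{sec:round}

A \emph{fractional mechanism} specifies only vectors $z_i\ge0$ and payments $q_i\ge0$ at each profile. DSIC is defined for it as above. It is \emph{$\delta$-collectible} if at every profile
\[
\sum_i z_{ij}\le 1\ \text{ for all } j,\qquad q_i\le\min\{\delta b_{t_i},\ \bar v_{t_i}\cdot z_i\}\ \text{ for all } i .
\]

\begin{lemma}\label{lem:round}
Let $0<\delta\le1/8$. For every $\delta$-collectible fractional mechanism $(z,q)$ there is an ex-post mechanism whose winning probabilities and expected payments are exactly $(1-4\delta)(z,q)$ at every profile. In particular, DSIC is preserved. The rounding takes time polynomial in $1/\delta$ and the size of its input.
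\end{lemma}

\begin{proof}
Fix a profile. Assign the items tentatively and independently, with item $j$ going to bidder $i$ with probability $z_{ij}$. We now treat each bidder separately and drop her subscripts. Mark each of her items independently with probability $q/(\bar v\cdot z)$, or with probability $0$ if $q=0$. The expected $\bar v$-value of her marked items is $q$.

Let $Q=\lceil m/\delta\rceil$, and give item $j$ the integer size $\lceil Q\bar v_j/b\rceil\le Q$. The expected total size of the marked items is at most $Qq/b+m\le2\delta Q$. Order all items by nonincreasing size. Say that $j$ \emph{fits} if its size plus the total size of the marked items before it is at most $Q$. This event is independent of whether $j$ is marked. If $j$ does not fit, then some earlier item is marked, so the earlier marked items have total size at least that of $j$, and hence more than $Q/2$. By Markov's inequality, $\Pr[j\text{ fits}]\ge1-4\delta$.

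The bidder keeps a marked item $j$ only if it fits, and then with probability $(1-4\delta)/\Pr[j\text{ fits}]$. She keeps each of her unmarked items with probability $1-4\delta$. She pays $\bar v_j$ for every marked item $j$ that she keeps. This gives the stated expectations. The marked items she keeps have total size at most $Q$, so she pays at most $b$, and she never pays more than her value. Each $\Pr[j\text{ fits}]$ is computed exactly by dynamic programming over total sizes.
\end{proof}

\section{Main Results}

Section~\ref{sec:upper} gives our two mechanisms, and Section~\ref{sec:lower} gives the lower bound. Together they prove the following.

\begin{theorem}\label{thm:main}
As $m\to\infty$, $\Gamma(m)=(1+o(1))\ln m/\ln\ln m$. Moreover, uniformly over $m\ge16$ and $\kappa\ge1$,
\[
\Gamma(m,\kappa)=\Theta\Big(\min\Big\{\kappa,\ \frac{\ln m}{\ln\ln m}\Big\}\Big).
\]
\end{theorem}

\subsection{Computational Results}\label{sec:upper}

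Throughout this section, $(x,p)$ is an optimal solution of the ex-ante relaxation.

\begin{theorem}\label{thm:log}
There is a polynomial-time ex-post DSIC mechanism with revenue at least $(1-o(1))\frac{\ln\ln m}{\ln m}\,\LP$.
\end{theorem}

\begin{proof}
Let $\lambda$ be the least integer with $\lambda\ge8$ and $(\lambda/3)^\lambda\ge\lambda m$. Then $\lambda=(1+o(1))\ln m/\ln\ln m$. Call bidder $i$ \emph{active} if $\sum_{i'\ne i}x_{t_{i'}j}\le\lambda$ for every item $j$. Give each active bidder the fractional outcome $(x_{t_i},p_{t_i})/(\lambda+1)$, and give the others nothing.

Whether a bidder is active does not depend on her report, so Constraint~1 makes this rule DSIC. If any bidder is active, then $\sum_ix_{t_ij}\le\lambda+1$ for all $j$. Together with Constraint~2, this shows that the rule is $\frac1{\lambda+1}$-collectible.

Each sum $X=\sum_{i'\ne i}x_{t_{i'}j}$ consists of independent terms in $[0,1]$ and has mean at most $1$. Hence $\Pr[X>\lambda]\le\E[\lambda^X]/\lambda^\lambda\le(e/\lambda)^\lambda\le1/(\lambda m)$. So each bidder is active with probability at least $1-1/\lambda$, independently of her type. Lemma~\ref{lem:round} now gives an ex-post DSIC mechanism with revenue at least
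\[
\Big(1-\frac1\lambda\Big)\Big(1-\frac4{\lambda+1}\Big)\frac{\LP}{\lambda+1}.\qedhere
\]
\end{proof}

The same proof works if budgets can be overstated, after imposing Constraint~1 for all pairs of types of a bidder. We turn next to a bound that does not depend on $m$.

\begin{theorem}\label{thm:kappa}
For instances with value-to-budget ratio $\kappa$, there is a polynomial-time ex-post DSIC mechanism with revenue at least $\LP/(1600\kappa)$.
\end{theorem}

The mechanism mixes two fractional mechanisms, which we call the \emph{store} and the \emph{extended store}. In both, a bidder may buy only at unit prices of at most half her budget. Accordingly, put $w_{tj}=\min\{v_{tj},b_t/2\}$, and note that $v_{tj}\le2\kappa w_{tj}$.

\paragraph{Base prices.} Let $\sigma_{tj}$ be the integer power of two with $\sigma_{tj}\le\sqrt{w_{tj}}<2\sigma_{tj}$, or $0$ if $w_{tj}=0$. Choose weights $\omega_t\in[0,1]$ that minimize
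\[
2\sum_js_j^2-\sum_tf_t\omega_tp_t,\qquad\text{where}\quad s_j=\frac14\sum_tf_t\omega_tx_{tj}\sigma_{tj}.
\]
This is a convex quadratic program with rational data, so an exact solution can be found in polynomial time~\cite{KTK}. Define
\[
\phi_t=\sum_jx_{tj}\sigma_{tj}s_j,\qquad C=\sum_js_j^2,\qquad D=\sum_tf_t(1-\omega_t)p_t .
\]
The derivative of the objective in $\omega_t$ is $f_t(\phi_t-p_t)$. Thus $\omega_t>0$ implies $\phi_t\le p_t$, and $\omega_t<1$ implies $\phi_t\ge p_t$. It follows that
\begin{equation}\label{eq:kkt}
\sum_tf_t\min\{p_t,\phi_t\}=\sum_tf_t\big(\omega_t\phi_t+(1-\omega_t)p_t\big)=4C+D .
\end{equation}
Items with $s_j=0$ are not sold. For such an item, $x_{tj}w_{tj}=0$ whenever $\omega_t>0$.

\paragraph{The store.} Each remaining item $j$ is divided into \emph{lots} $e=(j,r)$, for $r=1,2,\dots$. Lot $(j,r)$ contains $2^{-r}$ units of $j$ at unit price $4^rs_j^2$, so it costs $\pi_e=2^rs_j^2$. We stop at the first lot whose unit price exceeds every value in the instance. There are polynomially many lots, and the last lot of each item is never bought.

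A \emph{stock} $a$ holds $a_e\ge0$ copies of each lot $e$. A bidder with budget $b$ may buy any amount up to $\min\{1,a_e\}$ of each lot with unit price at most $b/2$, spending at most $b$ in total. Type $t$ solves this fractional knapsack problem by \emph{shopping} as follows. She lists the lots $(j,r)$ of unit price at most $w_{tj}$ in decreasing order of $v_{tj}$ divided by unit price, breaking ties in a fixed way. On reaching lot $e$ with money $\nu_e$ left, she buys $\min\{1,a_e,\nu_e/\pi_e\}$ copies.

Given a profile, we let bidders $1,\dots,n$ shop in turn, in three ways.
\begin{itemize}
\item The \emph{single run} starts with one copy of each lot.
\item The \emph{run without $i$} starts with one copy of each lot and skips bidder $i$.
\item The \emph{double run} starts with two copies of each lot.
\end{itemize}
The store mechanism outputs the purchases and payments of the single run. It is DSIC, because a bidder cannot affect the stock she meets, and understating her budget only removes choices. It uses at most one unit of each item and satisfies~\eqref{eq:collateral}. Let $R_j$ be its expected revenue from item $j$, and let $R=\sum_jR_j$.

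\begin{lemma}\label{lem:store}
$D+2C\le2R$.
\end{lemma}

\begin{proof}
Consider bidder $i$ of type $t$ and an item $j$ on sale. If $r$ is the first index with $4^rs_j^2>w_{tj}$, the lots of $j$ on her list cost $(2^r-2)s_j^2\ge\sigma_{tj}s_j-2s_j^2$ in total. Let $Y_{ij}$ be the money spent on $j$ before her turn. The cost of what remains of these lots is nonnegative and at least $\sigma_{tj}s_j-2s_j^2-Y_{ij}$, so it is at least $x_{tj}$ times the latter quantity. She either buys everything that remains on her list or spends $b_t\ge p_t$. She therefore pays at least
\[
\min\{p_t,\phi_t\}-\sum_jx_{tj}(2s_j^2+Y_{ij}).
\]
Now $Y_{ij}$ is independent of $t_i$ and has mean at most $R_j$. Take expectations and sum over bidders. By~\eqref{eq:kkt} and Constraint~3, $R\ge(4C+D)-2C-R$.
\end{proof}

\begin{lemma}\label{lem:runs}
Fix a profile and a bidder $i$.
\begin{enumerate}
\item A lot that sells out in the run without $i$ also sells out in the single run.
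\item Suppose a bidder $i'\ne i$ meets stock $a$ in the double run and buys $\min\{1,a_e\}$ copies of a lot $e$ on her list. Then $e$ sells out in the run without $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a$ and $a'$ be stocks with $a'\le1$, and let $d\in\{0,1\}$. Write $a\succeq_da'$ if $a_e\ge a'_e+d$ whenever $a'_e>0$. Suppose that this holds and that the same type shops at both stocks. As $\min\{1,a_e\}\ge a'_e$ for every $e$, induction along her list shows that her remaining money satisfies $\nu_e\le\nu'_e$. If some of lot $e$ remains in $a'$ after she shops, then either $e$ is not on her list, or she bought $\nu'_e/\pi_e\ge\nu_e/\pi_e$ copies there. In both cases she removed at least as much of $e$ from $a'$ as from $a$. So shopping preserves $\succeq_d$.

Just after $i$'s turn, the stock of the run without $i$ is $\succeq_0$ that of the single run. This persists, which proves the first claim.

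The stock of the double run is $\succeq_1$ that of the run without $i$ until $i$'s turn. She removes at most one copy of each lot, so $\succeq_0$ holds from then on. Thus, in the second claim, bidder $i'$ reaches $e$ in the run without $i$ with money $\nu'_e\ge\nu_e\ge\pi_e\min\{1,a_e\}\ge\pi_ea'_e$. She buys all that is left of it.
\end{proof}

\paragraph{The extended store.} Let $\eta=1/(2\kappa)$. Let $\beta_{ij}$ be the unit price of the cheapest lot of $j$ that does not sell out in the run without $i$. For items not on sale, put $\beta_{ij}=\infty$, with the convention $\infty\cdot0=0$. Let $a$ be the stock that bidder $i$ meets in the double run. Neither $\beta_i$ nor $a$ depends on her report. If she reports $t$, her outcome is found by the following program.

\medskip
\noindent\textbf{Variables} (all nonnegative)\textbf{:}
\begin{itemize}
\item $y_e$, the amount she buys of lot $e$.
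\item $\xi_j$, an amount of item $j$ that she buys at unit price $\beta_{ij}$.
\item $\xi'_j$, which gives her a further $\eta\xi'_j$ units at the same unit price.
\item $\alpha_{t'}$ for $t'\in T_i$ with $b_{t'}\le b_t$, a mixture of options from the relaxation. Its list price is $P=\sum_{t'}\alpha_{t'}p_{t'}$.
\end{itemize}
Her allocation and payment are
\[
z_j=\sum_r2^{-r}y_{(j,r)}+\xi_j+\eta\xi'_j,\qquad
q=\sum_e\pi_ey_e+\beta_i\cdot(\xi+\eta\xi')+\frac\eta2P .
\]
\textbf{Constraints:}
\begin{enumerate}
\item $y_e\le\min\{1,a_e\}$, and $y_e=0$ if the unit price of $e$ exceeds $b_t/2$.
\item $\xi'_j\le\xi_j\le1$, and $\xi_j=0$ if $\beta_{ij}>b_t/2$.
\item $\xi'\le\sum_{t'}\alpha_{t'}x_{t'}$ and $\sum_{t'}\alpha_{t'}\le1$.
\item $q\le b_t$.
\end{enumerate}
\textbf{Maximizing:}
\begin{itemize}
\item $v_t\cdot z-q$.
\end{itemize}
Among the optimal solutions, take one that minimizes $\sum_j\xi_j$. Then replace $y$ by the result of shopping with the money left after her other purchases, which preserves optimality. Since she shops with at most her full budget, $y$ is coordinatewise at most her purchase in the double run.

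The feasible region depends on her report only through $b_t$, and it grows with $b_t$. So the extended store is DSIC. Let $R'$ be its expected revenue.

\begin{lemma}\label{lem:feasible}
The extended store uses at most $4$ units of each item and satisfies~\eqref{eq:collateral}.
\end{lemma}

\begin{proof}
If $\xi_j>0$ then $\beta_{ij}\le v_{tj}$, since otherwise setting $\xi_j=\xi'_j=0$ would be an improvement. Hence $\xi_j>0$ implies $\beta_{ij}\le w_{tj}$.

We claim that at most one bidder has $\xi_j>0$. Suppose that $i$ and $i'$ both do, with $\beta_{ij}\le\beta_{i'j}$. Let $e$ be the lot of $j$ with unit price $\beta_{ij}$. It is on the list of $i'$. If her $y_e$ were below its upper bound, she could scale $(\xi_j,\xi'_j)$ down slightly and buy the lost quantity from $e$ at no greater cost. This would contradict the minimality of $\sum_j\xi_j$. So $y_e$ is at its upper bound, and she buys that much of $e$ in the double run as well. By Lemma~\ref{lem:runs}, $e$ sells out in the run without $i$, contrary to the definition of $\beta_{ij}$. This proves the claim. The lots account for at most $2$ units of $j$, so the total is at most $3+\eta\le4$.

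For~\eqref{eq:collateral}, we have $q\le b_t$ by construction, and lots are bought at unit prices of at most $\bar v_{tj}$. It remains to show that $(\bar v_t-\beta_i)\cdot(\xi+\eta\xi')\ge\eta P/2$. Whenever $\xi_j>0$,
\[
\bar v_{tj}-\beta_{ij}\ \ge\ \eta\,(v_{tj}-\beta_{ij})\ \ge\ 0 .
\]
This is clear if $v_{tj}\le b_t$, and otherwise the left side is at least $b_t/2\ge\eta v_{tj}$. Also $(v_t-\beta_i)\cdot\xi'\ge P/2$, since she could set $\xi'$ and $\alpha$ to zero. As $\xi\ge\xi'$, the required inequality follows.
\end{proof}

\begin{lemma}\label{lem:extended}
$R'+24R\ge\LP/(4\kappa)$.
\end{lemma}

\begin{proof}
Fix a profile and a bidder $i$ of type $t$. Let $h=\sum_jx_{tj}\min\{w_{tj},\beta_{ij}\}$. We first show that
\begin{equation}\label{eq:pay}
q\ \ge\ \frac\eta2p_t-h .
\end{equation}
This is immediate if $q=b_t$. Otherwise her solution remains optimal when the budget constraint is removed. Let $J=\{j:\beta_{ij}\le w_{tj}\}$ and $u_t=v_t\cdot x_t-p_t\ge0$. Consider the alternative that keeps $y$, puts weight $1$ on her own option $t$, and sets $(\xi_j,\xi'_j)=(1,x_{tj})$ on $J$ and $(0,0)$ elsewhere. This alternative maximizes $(v_t-\beta_i)\cdot\xi$. Her actual solution must therefore do at least as well on the remaining terms:
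\[
(v_t-\beta_i)\cdot\xi'-\frac P2\ \ge\ \sum_{j\in J}(v_{tj}-\beta_{ij})x_{tj}-\frac{p_t}2\ \ge\ u_t+\frac{p_t}2-2\kappa h .
\]
The last step uses $v_{tj}\le2\kappa w_{tj}$ for $j\notin J$. By the incentive constraints of the relaxation, $v_t\cdot\xi'\le\sum_{t'}\alpha_{t'}(u_t+p_{t'})\le u_t+P$. So the left side is at most $u_t+P/2$. Since $q\ge\eta P/2$, we obtain~\eqref{eq:pay}.

Next we bound the prices. Suppose $\beta_{ij}=4^rs_j^2$. The first $r-1$ lots of $j$ sell out in the run without $i$, and by Lemma~\ref{lem:runs} also in the single run. There they earn $(2^r-2)s_j^2=s_j\sqrt{\beta_{ij}}-2s_j^2$. Hence
\[
s_j\,\E\big[\sqrt{\beta_{ij}}\big]\le R_j+2s_j^2 .
\]
We have $\min\{w_{tj},\beta_{ij}\}\le2\sigma_{tj}\sqrt{\beta_{ij}}$ for items on sale, and the other items contribute nothing to $\omega_th$. Also, $\beta_i$ is independent of $t_i$. So the expected sum of $\omega_th$ over all bidders is at most
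\[
\sum_{j:\,s_j>0}\ \frac{2(R_j+2s_j^2)}{s_j}\sum_tf_t\omega_tx_{tj}\sigma_{tj}\ =\ 8R+16C .
\]
Finally, multiply~\eqref{eq:pay} by $\omega_t$, use $q\ge\omega_tq$, and sum. By Lemma~\ref{lem:store},
\[
R'\ \ge\ \frac\eta2(\LP-D)-8R-16C\ \ge\ \frac{\LP}{4\kappa}-8R-8(D+2C)\ \ge\ \frac{\LP}{4\kappa}-24R.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kappa}]
At each profile, add $24/200$ times the outcome of the store to $1/200$ times the outcome of the extended store. The result is DSIC, and by Lemma~\ref{lem:feasible} it is $\frac18$-collectible. Lemma~\ref{lem:round} gives an ex-post DSIC mechanism with revenue $(24R+R')/400$, which is at least $\LP/(1600\kappa)$ by Lemma~\ref{lem:extended}. After the base prices are computed, each profile requires $n+2$ runs and $2n$ linear programs of polynomial size.
\end{proof}

\subsection{Impossibility Results}\label{sec:lower}

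\begin{theorem}\label{thm:lower}
For all integers $g\ge16$ and $L\ge2$, there is an instance with i.i.d.\ bidders and a single common budget in which
\[
\OPTB\ \ge\ (1-8/g)\,L\cdot\OPTD .
\]
Its value-to-budget ratio is $g^3L$. For fixed $g$, both $\ln m$ and $\ln n$ equal $L\ln L+O(L)$.
\end{theorem}

\paragraph{The instance.} Set
\[
K=g^2L,\quad B=g^K,\quad A=KB,\quad M=2(gL)^{L+1},\quad N=AM,\quad n=2gKN,\quad \theta=1-\tfrac2g .
\]
There are $N$ \emph{ordinary} items. For each \emph{level} $\ell\in\{1,\dots,K\}$ there are also $M$ \emph{keys} and $gM$ \emph{rewards}. Every type has budget $B$, so every report is admissible. Each of the $n$ bidders has the following types, where all values not listed are zero.
\begin{itemize}
\item \emph{Buyer} $(\ell,j)$, for each level $\ell$ and ordinary item $j$, has probability $g^{-\ell}/n$. She values $j$ at $g^\ell$ and each level-$\ell$ reward at $A$.
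\item \emph{Rival} $(\ell,k)$, for each level $\ell$ and level-$\ell$ key $k$, has probability $1/(gn)$. She values $k$ at $g^\ell$ and each level-$\ell$ reward at $gA$.
\item The \emph{outsider} has the remaining probability, which is at least $1-2N/n\ge1/2$. She values every reward of every level at $A$.
\end{itemize}
We call $j$ the buyer's \emph{own item}, and $k$ the rival's. The value-to-budget ratio is $gA/B=g^3L$. The bounds on $n$ and on $m=N+(g+1)KM$ follow from the definitions.

\begin{lemma}\label{lem:bic}
$\OPTB\ge\theta KN$.
\end{lemma}

\begin{proof}
A bidder who reports a buyer or rival type of level $\ell$ \emph{requests} her own item, and requests each level-$\ell$ reward independently with probability $g^\ell/(gN)$. An outsider requests nothing. Under the prior, the expected number of requests is $\sum_\ell g^{-\ell}$ for an ordinary item, $1/g$ for a key, and $(Ng^{-\ell}+M/g)\,g^\ell/(gN)$ for a level-$\ell$ reward. Each of these is at most $2/g$.

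For each item, visit the bidders in order. If the item is still free and bidder $i$ requests it, award it to her with probability $\theta/\gamma_i$, where $\gamma_i$ is the prior probability that it is free at her turn. By induction, $\gamma_i\ge1-2/g=\theta$, and every request of bidder $i$ is granted with probability exactly $\theta$, whatever she reports. A level-$\ell$ bidder pays $g^\ell\le B$ if she wins her own item and nothing otherwise. This mechanism is ex-post.

In expectation, a level-$\ell$ report wins the reported own item with probability $\theta$, wins $\theta g^\ell/A$ level-$\ell$ rewards, and costs $\theta g^\ell$. So the outsider gets utility zero from every report. A truthful buyer or rival of level $\ell$ gets at least $\theta g^\ell$. Another report of level $\ell$ brings the same rewards at the same price but forfeits her own item. Any other report brings no reward that she values, so it is worth at most $\theta g^\ell$ to her. Hence the mechanism is BIC. The buyers alone pay $\sum_\ell Ng^{-\ell}\cdot\theta g^\ell=\theta KN$ in expectation.
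\end{proof}

Now fix any ex-post DSIC mechanism. For each bidder $i$ we define the following functions of $t_{-i}$.
\begin{itemize}
\item $u_i\ge0$ is her truthful expected utility if she is an outsider.
\item $\rho_{i\ell}\in[0,1]$ is the minimum, over level-$\ell$ keys $k$, of the probability that she wins $k$ when she reports rival $(\ell,k)$.
\item $S_{ij}=\sum_\ell g^{-\ell}q_i((\ell,j),t_{-i})$, for each ordinary item $j$.
\end{itemize}
The expected revenue from buyers is $\frac1n\sum_i\sum_j\E[S_{ij}]$. The next lemma shows that $S_{ij}$ can be large only if the outsider is given a large rent or all keys of many levels are promised.

\begin{lemma}\label{lem:menu}
For all $i$, $j$ and $t_{-i}$, we have $\theta S_{ij}\le1+u_i+(1+2/g)\sum_\ell\rho_{i\ell}$.
\end{lemma}

\begin{proof}
Fix $i$, $j$ and $t_{-i}$, and drop the subscripts $i$ and $j$. When the bidder reports buyer $(\ell,j)$, let $z_\ell$ be her probability of winning $j$, let $q_\ell$ be her expected payment, and let $r_\ell$ be $A$ times her expected number of level-$\ell$ rewards. Let $q'_\ell$ and $r'_\ell$ be the corresponding quantities for a rival who attains the minimum $\rho_\ell$.

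By~\eqref{eq:collateral}, $q'_\ell\le g^\ell\rho_\ell+Br'_\ell/A=g^\ell\rho_\ell+r'_\ell/K$. The outsider does not gain by imitating this rival, so $u\ge r'_\ell-q'_\ell$. Since $K/(K-1)\le1+1/g$, these give
\[
r'_\ell\ \le\ (1+1/g)(u+g^\ell\rho_\ell).
\]
The rival does not gain by imitating the buyer, so $g^\ell\rho_\ell+gr'_\ell-q'_\ell\ge gr_\ell-q_\ell$. As $q'_\ell\ge0$,
\begin{equation}\label{eq:reward}
r_\ell\ \le\ r'_\ell+\frac{q_\ell+g^\ell\rho_\ell}{g}\ \le\ \frac{q_\ell}g+2u+(1+2/g)\,g^\ell\rho_\ell .
\end{equation}
Buyer $(\ell,j)$ does not gain by imitating buyer $(\ell-1,j)$, so
\[
q_\ell-q_{\ell-1}\ \le\ g^\ell(z_\ell-z_{\ell-1})+r_\ell .
\]
For $\ell=1$ this holds with $z_0=q_0=0$, by individual rationality. Divide by $g^\ell$ and sum over $\ell$. The left side is at least $(1-1/g)S$, and the terms $z_\ell-z_{\ell-1}$ sum to at most $1$. Using~\eqref{eq:reward} and $\sum_\ell g^{-\ell}\le1/2$, we get
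\[
(1-1/g)S\ \le\ 1+S/g+u+(1+2/g)\sum_\ell\rho_\ell .\qedhere
\]
\end{proof}

Both terms on the right are limited by supply. The rewards are worth $A\cdot gKM=n/2$ in total to an outsider. Each bidder is an outsider with probability at least $1/2$, independently of $t_{-i}$, and her utility is then at most the value of the rewards she wins. Therefore
\begin{equation}\label{eq:rent}
\frac1n\sum_i\E[u_i]\le1 .
\end{equation}
The next lemma bounds the promises of keys.

\begin{lemma}\label{lem:keys}
For every level $\ell$, we have $\frac1n\sum_i\E[\rho_{i\ell}]\le(1+1/g)/L$.
\end{lemma}

\begin{proof}
Fix $\ell$ and write $\rho_i=\rho_{i\ell}$. At any profile, the values $\rho_i$ of the bidders of type $(\ell,k)$ sum to at most $1$, because key $k$ is awarded at most once. Call a bidder \emph{crowded} if she is a level-$\ell$ rival and at least $L-1$ other bidders have her type. Grouping the crowded bidders by key, we see that at every profile
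\[
\sum_{i\text{ crowded}}(\rho_i-1/L)\le0 .
\]
Let $Z_i$ be the number of keys $k$ such that at least $L-1$ bidders other than $i$ have type $(\ell,k)$. Both $Z_i$ and $\rho_i$ are determined by $t_{-i}$. Given $t_{-i}$, bidder $i$ is crowded with probability $Z_i/(gn)$. Taking expectations, and writing $\mu=\E[Z_i]$, we obtain
\begin{equation}\label{eq:crowd}
\frac1n\sum_i\E[\rho_iZ_i]\le\frac\mu L .
\end{equation}

We now show that $Z_i$ is nearly constant. Since $\binom{n-1}{L-1}\ge(n/L)^{L-1}$,
\[
\mu\ \ge\ M\binom{n-1}{L-1}\Big(\frac1{gn}\Big)^{L-1}\Big(1-\frac1{gn}\Big)^{n-L}\ \ge\ \frac{M}{2(gL)^{L-1}}\ =\ (gL)^2 .
\]
Given that exactly $c$ of the other bidders have one rival type, the number with a second rival type is binomial with parameters $n-1-c$ and $1/(gn-1)$. This distribution is stochastically decreasing in $c$. So the indicators that make up $Z_i$ are pairwise nonpositively correlated, and $\mathrm{Var}(Z_i)\le\mu$. Hence $\E|Z_i-\mu|\le\sqrt\mu\le\mu/(gL)$. As $0\le\rho_i\le1$, it follows that $\mu\,\E[\rho_i]\le\E[\rho_iZ_i]+\mu/(gL)$. Averaging over $i$ and applying~\eqref{eq:crowd} completes the proof.
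\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemmas~\ref{lem:menu} and~\ref{lem:keys} and by~\eqref{eq:rent}, the revenue from buyers is at most
\[
\frac N\theta\Big(2+\Big(1+\frac2g\Big)\Big(1+\frac1g\Big)\frac KL\Big)=\frac N\theta\,(g^2+3g+4).
\]
Rivals and outsiders value only keys and rewards. By~\eqref{eq:collateral} they pay at most $B$ per such item, for a total of at most $B(g+1)KM=(g+1)N$. Thus $\OPTD\le(N/\theta)(g^2+4g+5)$. By Lemma~\ref{lem:bic},
\[
\OPTB\ \ge\ \frac{(g-2)^2}{g^2+4g+5}\,L\cdot\OPTD\ \ge\ (1-8/g)\,L\cdot\OPTD.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Theorems~\ref{thm:log} and~\ref{thm:kappa}, since $\LP\ge\OPTB$. For the first lower bound, fix $g$ and take the largest $L$ whose instance has at most $m$ items. Then $L=(1+o(1))\ln m/\ln\ln m$, so $\Gamma(m)\ge(1-8/g-o(1))\ln m/\ln\ln m$. Now let $g\to\infty$.

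For the second, take $g=16$ and the largest $L\ge2$ whose instance has at most $m$ items and satisfies $g^3L\le\kappa$. Then $\Gamma(m,\kappa)\ge L/2=\Omega(\min\{\kappa,\ln m/\ln\ln m\})$. If there is no such $L$, this minimum is bounded by a constant, and $\Gamma(m,\kappa)\ge1$ suffices.
\end{proof}

\begin{remark}
The loss on these instances requires ex-post IR and ex-post budgets together. Offer every bidder a lottery that wins each reward with probability $1/n$, at expected price $1/2$. This is feasible and DSIC. Outsiders are willing to accept, so it earns at least $n/4=gKN/2$, whereas~\eqref{eq:collateral} gives $\OPTB\le KN+(g+1)N\le2KN$. If the price is charged as a flat fee, budgets hold ex-post and IR holds in expectation over the lottery. If it is charged in proportion to realized value, IR holds ex-post and budgets hold in expectation.
\end{remark}

\end{document}
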